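\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{The sample complexity of regression from aggregate responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression with the squared loss when the data come in random bags of size $k$ and only the sum of the responses in each bag is revealed. The best known estimates concern finite classes, and give a fast rate only for nearly well-specified models. We determine how the required number of bags depends on $k$, on the accuracy and on the noise level. The answer is sharp up to absolute constants for finite classes, with no assumption that the model is well specified. For general bounded classes it is sharp up to logarithmic factors when the model is nearly well specified or the shattering dimension grows at most quadratically.
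\end{abstract}

\section{Introduction}
Let $F$ be a class of functions from $\Omega$ to $[-1,1]$ and let $(X,Y)$ be an unknown random pair in $\Omega\times\R$. Denote the distribution of $X$ by $\mu$ and the $L_2(\mu)$ norm by $\|\cdot\|$, and set
$$
R(f)=\E(f(X)-Y)^2, \qquad \eta(x)=\E(Y|X=x).
$$
The learner would like to predict $Y$ nearly as well as the best function in $F$, but never sees an individual response. The data consist of independent \emph{bags}
$$
\Big(X_1,\dots,X_k,\ \sum_{i=1}^kY_i\Big),
$$
where the $(X_i,Y_i)$ are independent copies of $(X,Y)$. Data take this form when responses are pooled for reasons of privacy or cost. For binary $Y$ the model is known as \emph{learning from label proportions}.

\begin{Definition}\label{def:n}
Let $n_k(F)=n_k(F,\eps,\delta,\sigma,\Delta)$ be the smallest number of bags from which some procedure returns a function $\hat f$ that satisfies
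$$
R(\hat f)\le\inf_{f\in F}R(f)+\eps \quad\text{with probability at least } 1-\delta,
$$
for every pair $(X,Y)$ such that
$$
\E(Y^2|X)\le4 \ \text{ a.s.},\qquad \inf_{f\in F}R(f)\le\sigma^2,\qquad \inf_{f\in F}\|f-\eta\|\le\Delta .
$$
The function $\hat f$ need not belong to $F$.
\end{Definition}

Thus $\sigma$ bounds the noise level, $\Delta$ bounds the misspecification, and $Y$ may be heavy-tailed. We always take $0<\eps,\delta\le1/8$ and $\sqrt\eps\le\Delta\le\sigma\le3$. The choice $\Delta=\sigma$ makes the third condition redundant, and $\sigma=3$ does the same for the second. When $\Delta=\sqrt\eps$ we call the model \emph{nearly well specified}.

We ignore questions of measurability and write $f^*$ for a minimizer of $R$ in $F$; if there is none, an approximate minimizer will do. The letters $c,C,c_0,c_1,\dots$ stand for positive absolute constants that may differ between statements. We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ when $A\lesssim B\lesssim A$.

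\vskip0.3cm
The central statistical question in this model is the effect of the bag size. The general estimates in \cite{Easy,CFKM} have the slow rate $1/\eps^2$ and deteriorate with $k$. For classification, Li, Chen, Javanmard and Mirrokni \cite{LCJM} proved bounds that improve with the noise level but carry a factor $k^2$, and left the right dependence on $k$ open. Linear models are studied in \cite{JFM}. For the squared loss the state of the art is the following.

\begin{framed}
\begin{Theorem}[\cite{BDG,ADG}]\label{thm:known}
Let $Y\in\{0,1\}$ and let $F$ consist of $M$ functions into $[0,1]$. Up to logarithmic factors,
$$
\Big(\frac1\eps+\frac{\Delta^2}{\eps^2}\Big)\log\frac M\delta
$$
bags suffice for selecting $\hat f\in F$ with accuracy $\eps$ and confidence $1-\delta$. Moreover, some well-specified problems require on the order of $1/\eps$ bags.
\end{Theorem}
\end{framed}

Theorem \ref{thm:known} suggests that a bag is worth one labelled example. It leaves three questions unanswered. Is a fast rate possible when the model is misspecified? What is the rate for an infinite class? (It is noted in \cite{ADG} that their method can be lifted to such classes, but no minimax rate is derived.) And when is a bag worth more than one example? We answer all three.

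\subsection{The difficulty of learning from sums}
Fitting the sums by least squares minimizes the wrong functional, because
$$
\E\Big(\sum_{i=1}^k(Y_i-f(X_i))\Big)^2=k\,{\rm Var}(Y-f)+k^2\big(\E(Y-f)\big)^2 .
$$
The estimators in \cite{BDG,ADG} remove that bias by centering. But the resulting bound does not decrease with $k$, whereas the sample complexity may.

\begin{Example}
Let $F=\{0,1_A\}$ with $\mu(A)=2\eps$, and let $Y=f(X)$ for some $f\in F$. The learner identifies $f$ once a point falls in $A$, whatever else its bag contains. This takes about $1/\eps$ labelled examples, but only about $1+1/(k\eps)$ bags.
\end{Example}

For a rich class there is a further obstacle. A large error at one point of a bag can be cancelled by many small errors at its other points, and a class typically contains far more small perturbations than large ones. For that reason we test the different scales of a function separately.

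\subsection{The main results}
We begin with finite classes.

\begin{Theorem}\label{thm:finite}
If $2\le|F|\le M$ then, for every $k$ and every $\Delta$,
$$
n_k(F)\lesssim\frac{\sigma^2+1/k}{\eps}\,\log\frac M\delta .
$$
If $\eps\le1/36$ and $\sigma^2\ge C\eps$, the reverse inequality holds for some class of cardinality at most $M$, even if $\eta\in F$ and $|Y|\le2$.
\end{Theorem}

For a misspecified model this replaces the $1/\eps^2$ of Theorem \ref{thm:known} by $1/\eps$. As is necessary for such a rate even when $k=1$, the procedure may leave $F$; it returns a convex combination. In addition, the estimate gains the factor $\sigma^2+1/k$.

To treat general classes, recall that $x_1,\dots,x_d$ are \emph{$\gamma$-shattered} by $F$ if there are numbers $y_1,\dots,y_d$ such that, for every $\theta\in\{-1,1\}^d$, some $f\in F$ satisfies $\theta_i(f(x_i)-y_i)\ge\gamma$ for all $i$. Let $d(\gamma)$ be the largest size of a $\gamma$-shattered set. We show that one dimension at scale $\gamma$ costs
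\begin{equation}\label{eq:price}
b_k(\gamma)=\frac{\sigma^2\min\{\gamma^2,\eps\}}{\eps^2}+\frac1k\cdot\frac{\min\{\sigma^2\gamma^2,\eps\}}{\eps^2}
\end{equation}
bags. The function $b_k$ is nondecreasing, and $b_k(\lambda\gamma)\le\lambda^2b_k(\gamma)$ for $\lambda\ge1$.

\begin{Theorem}\label{thm:main}
There are absolute constants $c_0$ and $c_1$ such that the following holds for every class $F$ and every $k$.
\begin{description}
\item{$(1)$} If $\Phi_k=\sup\big\{(d(\gamma)+\log(1/\delta))\,b_k(\gamma):\ c_0\eps/\Delta\le\gamma\le1\big\}$, then
$$
n_k(F)\lesssim\Phi_k\log^6(\Phi_k/\eps).
$$
\item{$(2)$} If $\sigma^2\ge c_1\eps$, $\gamma\ge12\sqrt\eps$ and $d(\gamma)\ge c_1\log^3(1/\eps)$, then
$$
n_k(F)\gtrsim\Big(\frac{d(\gamma)}{\log^3(1/\eps)}+\log\frac1\delta\Big)b_k(\gamma).
$$
For a convex class it is enough that $d(\gamma)\ge3$, and the factor $\log^3(1/\eps)$ can be omitted.
\end{description}
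\end{Theorem}

In a nearly well-specified model only the scales $\gamma\gtrsim\sqrt\eps$ appear in $\Phi_k$. The two parts then determine $n_k(F)$ \emph{for each individual class}, up to logarithmic factors, a constant rescaling of $\eps$, and the additive parametric term $b_k(1)\log(1/\delta)$. The same is true for every $\Delta$ provided that $\gamma^2d(\gamma)\lesssim\eps\, d(\sqrt\eps)$ for $\gamma\le\sqrt\eps$.

Note that $\Phi_k\sim\Phi_\infty+\Phi_1/k$. So there is a critical bag size, $\Phi_1/\Phi_\infty$. Below it, pooling costs essentially nothing: the total number of points needed is the same as when every response is revealed. Above it, only the number of bags matters.

\begin{Example}
Let $d(\gamma)\sim\gamma^{-\alpha}$, fix $\delta$, and let $\sigma^2\ge c_1\eps$. If $0<\alpha\le2$ then for every $\Delta$, up to logarithmic factors, $n_k(F)$ equals
$$
\Big(\sigma^2+\frac{\sigma^\alpha}{k}\Big)\eps^{-1-\alpha/2}.
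$$
The two terms come from the scales $\sqrt\eps$ and $\sqrt\eps/\sigma$, and the critical bag size is $\sigma^{\alpha-2}$. For Lipschitz functions on $[0,1]$ and $\sigma^2\sim\eps$, one needs about $1/\eps$ labelled examples, while about $1/\sqrt\eps$ bags of size $1/\sqrt\eps$ suffice. If $\alpha>2$ and the model is nearly well specified, the answer is $\sigma^2\eps^{-1-\alpha/2}$ for every $k$.
\end{Example}

The scales below $\sqrt\eps$ cannot be removed from $\Phi_k$, and \eqref{eq:price} is the right price there as well.

\begin{Theorem}\label{thm:fine}
Let $8\eps/\Delta\le\gamma\le\sqrt\eps$ and let $D\ge C\log(1/\eps)$ be an integer. There is a class with $d(t)\le D$ for all $t$ and $d(t)=0$ for $t>\gamma$, for which $n_k(F)\gtrsim D\,b_k(\gamma)$ for every $k$.
\end{Theorem}

For $k=1$, the closest results are the entropy bounds of \cite{RST} and the low-noise bounds of \cite{SST}. Our procedure uses several known tools: a covariance-type statistic as in \cite{BDG,ADG}, a separate robust estimate for each link of a chain as in \cite{BM}, $Q$-aggregation \cite{DRZ}, and the distance oracle based on signed block sums from \cite{Men}.

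\section{The procedure}\label{sec:procedure}
The core of the procedure is an \emph{improvement step}, which turns a rough predictor into an accurate one. It operates on classes of the following type. Set $t_j=2^{-j}$.

\begin{Definition}
A finite class $G$ of functions into $[-1,1]$ is \emph{graded}, with sizes $M_0\le\dots\le M_{L-1}$, if there are maps $\pi_0,\dots,\pi_{L-1}$ from $G$ to functions on $\Omega$ such that $\pi_{L-1}$ is the identity, $|\pi_jG|\le M_j$, and $\|f-\pi_jf\|_\infty\le9t_j$ for every $f\in G$.
\end{Definition}

Every finite class is graded with $L=1$. In Lemma \ref{lem:reduction} we replace an arbitrary class by a graded one, without using any responses.

Fix $f,h\in G$ and let $u=f-h$. Put $w_{-1}=0$, $w_{L-1}=u$, and for $0\le j<L-1$,
$$
w_j={\rm sgn}(\pi_jf-\pi_jh)\cdot\big(|\pi_jf-\pi_jh|-18t_j\big)_+ .
$$
At every point, $w_j$ lies between $0$ and $u$, and $|u-w_j|\le36t_j$. Hence the \emph{links} $u_j=w_j-w_{j-1}$ satisfy
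\begin{equation}\label{eq:links}
u=\sum_{j=0}^{L-1}u_j \qquad\text{and}\qquad |u_j|\le\min\{|u|,72t_j\}\ \text{ pointwise}.
\end{equation}
As $f$ and $h$ vary, the pair $(w_{j-1},w_j)$ takes at most $M_j^4$ values. Set $H_j=\log(LM_j/\delta)$.

Let $g:\Omega\to[-1,1]$ be the rough predictor and put $\xi=Y-g(X)$. The sum of the residuals $\xi_i$ over a bag is known to the learner. Given two bags, the second marked by primes, and a function $v$, let
$$
T(v)=\frac1{2k}\sum_{i=1}^k\big(v(X_i)-v(X_i')\big)\cdot\sum_{i=1}^k(\xi_i-\xi_i')
+\frac1{k^2}\sum_{i=1}^kv(X_i)\cdot\sum_{i=1}^k\xi_i' .
$$

The step receives $G$, $g$, $\delta$, an accuracy $r^2$, and $n$ pairs of bags. Denote by $P_N$ the empirical mean over the $N=2nk$ points in these bags, and let $\|v\|_N^2=P_Nv^2$.

\begin{framed}
\begin{description}
\item{$(1)$} For $f,h\in G$ and each $j$, compute the median of means of the $n$ copies of $T(u_j)$, using $\lceil CH_j\rceil$ blocks. Let $\hat m(f,h)$ be the sum of these $L$ numbers.
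\item{$(2)$} Select $\phi:G\to\R$ that minimizes
$$
\max_{f,h\in G}\frac{|\phi(f)-\phi(h)-\hat m(f,h)|}{r^2+r\|f-h\|_N},
$$
and set $\hat R(f)=\|f-g\|_N^2-2\phi(f)$.
\item{$(3)$} For a probability vector $\theta$ on $G$, let $f_\theta=\sum_f\theta_ff$ and $V_N(\theta)=\sum_f\theta_f\|f-f_\theta\|_N^2$. Return $f_\theta$ for a minimizer of
$$
Q(\theta)=\sum_f\theta_f\hat R(f)-\tfrac12V_N(\theta).
$$
\end{description}
\end{framed}

The quadratic part of the risk is thus computed from individual points, where no cancellation can occur. The sums are used only for the linear part.

Let $f^\circ$ be a minimizer of $R$ in $G$. The step succeeds whenever the sample has three properties.

\begin{Definition}
The sample is \emph{$\kappa$-regular} if for all $f,h\in G$, with $u=f-h$,
\begin{align*}
{\rm(A)}\quad&\big|\,\|u\|_N-\|u\|\,\big|\le\kappa r,\\
{\rm(B)}\quad&\big|P_N\,u(f^\circ-g)-\E\, u(f^\circ-g)\big|\le\kappa(r^2+r\|u\|),\\
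{\rm(C)}\quad&\big|\hat m(f,h)-\E\,\xi u\big|\le\kappa(r^2+r\|u\|).
\end{align*}
\end{Definition}

\begin{Lemma}\label{lem:det}
There is an absolute constant $0<\kappa<1$ such that on a $\kappa$-regular sample the step returns a function whose risk is at most $R(f^\circ)+r^2$.
\end{Lemma}

\begin{proof}
By (A) and (C), the map $f\mapsto\E\,\xi f$ has value at most $2\kappa$ in the minimization problem (2). Therefore
$$
|\phi(f)-\phi(h)-\E\,\xi u|\le4\kappa(r^2+r\|u\|_N).
$$
Also, (A) gives $|\,\|u\|^2-\|u\|_N^2|\le2\kappa(r^2+\|u\|_N^2)$. For $u=f-f^\circ$ one has $R(f)-R(f^\circ)=\|u\|^2+2\E\,u(f^\circ-g)-2\E\,\xi u$. Together with (B), this shows that
\begin{equation}\label{eq:risk}
R(f)-R(f^\circ)\le\hat R(f)-\hat R(f^\circ)+C\kappa\big(r^2+\|f-f^\circ\|_N^2\big).
\end{equation}

Let $\theta$ minimize $Q$, and set $W=\sum_f\theta_f\|f-f^\circ\|_N^2=V_N(\theta)+\|f_\theta-f^\circ\|_N^2$. On the segment from $\theta$ to the point mass at $f^\circ$, $Q$ is a quadratic polynomial with leading coefficient $\frac12\|f_\theta-f^\circ\|_N^2$ and a nonnegative derivative at $\theta$. Hence $\hat R(f^\circ)\ge Q(\theta)+\frac12\|f_\theta-f^\circ\|_N^2$, that is,
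\begin{equation}\label{eq:Q}
\sum_f\theta_f\big(\hat R(f)-\hat R(f^\circ)\big)\le V_N(\theta)-W/2 .
\end{equation}
Finally, $R(f_\theta)=\sum_f\theta_fR(f)-V(\theta)$, where
$$
V(\theta)=\tfrac12\sum_{f,h}\theta_f\theta_h\|f-h\|^2\ge V_N(\theta)-\kappa r^2-2\kappa W .
$$
Combining this with \eqref{eq:risk} and \eqref{eq:Q} gives $R(f_\theta)-R(f^\circ)\le-W/2+C'\kappa(r^2+W)$, which is at most $r^2$ for small $\kappa$.
\end{proof}

\section{Towards regularity: estimates for a single function}
The first lemma is the source of the two terms in \eqref{eq:price}.

\begin{Lemma}\label{lem:T}
If $R(g)\le s^2$ and $v$ is bounded, then $\E T(v)=\E\,\xi v$ and
$$
\E T(v)^2\lesssim s^2\|v\|^2+\frac1k\min\big\{s^2\|v\|_\infty^2,\ \|v\|^2\big\}.
$$
\end{Lemma}

\begin{proof}
The second term in $T(v)$ is a product of two independent averages. Its mean is $\E v\cdot\E\xi$ and its second moment is at most $s^2\|v\|^2$.

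For the first term, let $A_i=v(X_i)-v(X_i')$ and $B_i=\xi_i-\xi_i'$. The pairs $(A_i,B_i)$ are i.i.d.\ and centred, so the mean of that term is $\frac12\E A_1B_1={\rm Cov}(v,\xi)$. Expanding the product,
$$
\E\Big(\sum_iA_i\Big)^2\Big(\sum_iB_i\Big)^2\le k\,\E A_1^2B_1^2+3k^2\,\E A_1^2\,\E B_1^2 .
$$
Now $\E A_1^2\le2\|v\|^2$ and $\E B_1^2\le2s^2$. Moreover, $|A_1|\le2\|v\|_\infty$, and $\E(B_1^2|X_1,X_1')\le36$ because $\E(\xi^2|X)\le9$. Thus $\E A_1^2B_1^2\lesssim\min\{s^2\|v\|_\infty^2,\|v\|^2\}$.
\end{proof}

Next is a standard self-normalized inequality, whose short proof we include.

\begin{Lemma}\label{lem:self}
If $z\in L_2(\mu)$ and $x\ge1$, then with probability at least $1-3e^{-x}$,
$$
|P_Nz-\E z|\lesssim\sqrt{x/N}\,\big(\|z\|+\|z\|_N\big).
$$
\end{Lemma}

\begin{proof}
Let $\lambda=\|z\|\sqrt{N/x}$. By Bernstein's inequality, the deviation of $z1_{\{|z|\le\lambda\}}$ is at most $C\|z\|\sqrt{x/N}$ with probability at least $1-2e^{-x}$. Also, $\E|z|1_{\{|z|>\lambda\}}\le\|z\|\sqrt{x/N}$. The number of sample points with $|z|>\lambda$ is binomial with mean at most $x$, so it is at most $4x$ with probability at least $1-e^{-x}$. By the Cauchy--Schwarz inequality, these points contribute at most $\sqrt{4x/N}\,\|z\|_N$.
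\end{proof}

The last estimate is a small-ball property of signed block sums, a version of the one used in \cite{Men}. Given two bags of size $m$ and a function $z$ of $(X,Y)$, set
$$
Z(z)=\Big|\frac1{\sqrt{2m}}\sum_{i=1}^m(z_i-z_i')\Big|+\Big|\frac1m\sum_{i=1}^mz_i\Big| .
$$
This is a seminorm in $z$, and the learner can compute $Z(Y-f)$ for every $f$.

\begin{Lemma}\label{lem:sb}
There is an absolute constant $K$ for which the following holds. Let $m\ge1/\sigma^2$. Then $\Pr(Z(Y-f^*)\le200\sigma)\ge0.99$, and if $f\in F$ satisfies $\|f-f^*\|\ge K\sigma$ then $\Pr(Z(Y-f)\le200\sigma)\le0.1$.
\end{Lemma}

\begin{proof}
The first claim follows from Markov's inequality, since $\E Z(Y-f^*)\le2\sigma$. For the second, let $u=f-f^*$. By the triangle inequality it suffices to show that $\Pr(Z(u)\le400\sigma)\le0.05$.

Let $\nu^2={\rm Var}(u)$. If $\nu\ge\|u\|/10$, apply the Berry--Esseen theorem to the first sum in $Z(u)$, whose summands are bounded by $4$. The probability in question is at most $C(\sigma+m^{-1/2})/\nu\le20C/K$. Otherwise $|\E u|\ge0.99\|u\|$, and by Chebyshev's inequality the second term in $Z(u)$ is at least $\|u\|/2\ge K\sigma/2$ with probability at least $0.95$. In both cases a large $K$ gives the claim.
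\end{proof}

\section{Uniform estimates}
\subsection{The improvement step}

\begin{Theorem}\label{thm:step}
Let $G$ be graded, let $0<r\le s$, and assume that $R(g)\le s^2$ and $R(f^\circ)\le s^2$. Set
$$
a_j=\frac{\min\{s^2t_j^2,r^2\}}{r^4},\qquad
\beta_j=\frac{s^2\min\{t_j^2,r^2\}}{r^4}+\frac{a_j}k .
$$
If $n\ge C_0L^2\max_jH_j(1+\beta_j)$, then with probability at least $1-\delta$ the step returns a function in ${\rm conv}(G)$ whose risk is at most $R(f^\circ)+r^2$.
\end{Theorem}

\begin{proof}
We show that the sample is $\kappa$-regular for the constant $\kappa$ from Lemma \ref{lem:det}. At level $j$, each deviation inequality below is used with failure probability $Ce^{-10H_j}$ for at most $M_j^4$ functions, so the union bound applies. Note that
\begin{equation}\label{eq:N}
N\ge C_0L^2H_ja_j,\qquad a_j\ge t_j^2/r^2,\qquad a_0=1/r^2 .
\end{equation}

\emph{Property} (A). Write $u^2=\sum_ju_j(w_j+w_{j-1})$. By \eqref{eq:links}, the $j$-th summand is bounded pointwise by $144t_j|u|$. Lemma \ref{lem:self} and \eqref{eq:N} give
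$$
\big|\,\|u\|_N^2-\|u\|^2\big|\lesssim\sum_jt_j\sqrt{H_j/N}\,\big(\|u\|+\|u\|_N\big)\le C_0^{-1/2}\,r\,\big(\|u\|+\|u\|_N\big),
$$
and (A) follows if $C_0$ is large.

\emph{Property} (B). The function $f^\circ-g$ is bounded by $2$ and has norm at most $2s$. Since $N\ge C_0H_0/s^2$, Bernstein's inequality shows that $\|f^\circ-g\|_N\le4s$ with probability at least $1-\delta/2$. Let $z_j=u_j(f^\circ-g)$. By \eqref{eq:links} and (A),
$$
\|z_j\|+\|z_j\|_N\lesssim\min\{st_j,\ r+\|u\|\}\le\sqrt{a_j}\,(r^2+r\|u\|).
$$
By Lemma \ref{lem:self} and \eqref{eq:N}, $|P_Nz_j-\E z_j|\lesssim C_0^{-1/2}L^{-1}(r^2+r\|u\|)$. Summing over $j$ gives (B).

\emph{Property} (C). By Lemma \ref{lem:T} and \eqref{eq:links},
$$
\E T(u_j)^2\lesssim s^2\min\{t_j^2,\|u\|^2\}+\frac1k\min\{s^2t_j^2,\|u\|^2\}\le\beta_j(r^2+r\|u\|)^2 .
$$
The median of means of $n$ copies of a random variable $T$, computed with $\lceil CH_j\rceil\le n$ blocks, is within $C'(H_j{\rm Var}(T)/n)^{1/2}$ of $\E T$ with probability at least $1-e^{-10H_j}$ (see \cite{LM}). So the error in the estimate of $\E\,\xi u_j$ is at most $C''C_0^{-1/2}L^{-1}(r^2+r\|u\|)$. Summing over $j$ gives (C).
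\end{proof}

\subsection{From an arbitrary class to a graded one}
We use the following bound from \cite{ABCH}. For any $m$ points and $0<t\le1$, $F$ contains a $t$-net with respect to the maximum norm on these points whose cardinality is at most
\begin{equation}\label{eq:ABCH}
\exp\big(C(1+d(ct))\log^2(2m/t)\big).
\end{equation}

Choose $L$ so that $\eps/(2\Delta)<t_{L-1}\le\eps/\Delta$, and set
$$
D_j=d(ct_j)+\log(1/\delta),\qquad \Lambda=\log(\Phi_k/\eps),\qquad a(t)=\frac{\min\{\sigma^2t^2,\eps\}}{\eps^2}.
$$
If $c_0\le c/2$, it follows from the definitions that $L\lesssim\Lambda$ and that for $0\le j<L$,
\begin{equation}\label{eq:facts}
b_k(t_j)\ge\frac14,\qquad D_jb_k(t_j)\lesssim\Phi_k,\qquad \frac{t_j^2}\eps\le a(t_j)\le\min\Big\{\frac1\eps,\ k\,b_k(t_j)\Big\}.
\end{equation}

\begin{Lemma}\label{lem:reduction}
From the points in $C\Lambda^4\Phi_k$ bags one can construct a graded class $G$, with $L$ levels and $\log M_j\lesssim\Lambda^3D_j$, such that with probability at least $1-\delta$,
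$$
\min_{f\in G}R(f)\le R(f^*)+C_1\eps .
$$
\end{Lemma}

\begin{proof}
Use $N=\lceil C_0\Lambda^4\max_jD_ja(t_j)\rceil$ points, for a large constant $C_0$. By \eqref{eq:facts}, $N\lesssim C_0\Lambda^4\Phi_k\min\{k,1/\eps\}$. This gives the claimed number of bags, and shows that $\log(4N/t_j)\lesssim\Lambda+\log C_0$.

For $1\le j<L$ let $F_j\subset F$ be a $t_j$-net on these points, as in \eqref{eq:ABCH}. Given a sequence $(f_j)\in\prod_jF_j$, put $g_0=0$, and let $g_j(x)$ be the point nearest to $f_j(x)$ in the interval $[g_{j-1}(x)-9t_j,\,g_{j-1}(x)+9t_j]$. Let $G$ consist of all the resulting functions $g_{L-1}$. Each $g_j$ maps into $[-1,1]$ and depends only on $f_1,\dots,f_j$, and $\|g_{L-1}-g_j\|_\infty\le9t_j$. Hence $G$ is graded, with the stated sizes.

Set $p_j=1/(L^2a(t_j))$. We claim that with probability at least $1-\delta$, for all $j$ and all $f\in F$,
\begin{equation}\label{eq:interp}
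\max_{i\le N}|f-f^*|(X_i)\le t_j\quad\Longrightarrow\quad\mu(|f-f^*|>3t_j)\le p_j .
\end{equation}
The argument is the usual double sampling, as in \cite{AB}. Note that $p_jN\gtrsim C_0\Lambda^2D_j$. If $f$ violates \eqref{eq:interp}, then with probability at least $1/2$ a second sample of size $N$ contains at least $p_jN/2$ points at which $|f-f^*|>3t_j$. In that case, some member of a $t_j$-net on the $2N$ points is within $2t_j$ of $f^*$ on the whole first sample, and is not within $2t_j$ of $f^*$ on at least $p_jN/2$ points of the second. Under random swaps between the two samples, this has probability at most $2^{-p_jN/2}$ for each member of the net. By \eqref{eq:ABCH}, level $j$ fails with probability at most $\delta/L$ when $C_0$ is large.

Now take $f_j\in F_j$ within $t_j$ of $f^*$ on the sample, and let $(g_j)$ be the corresponding sequence. Let $\Omega_j$ be the set of points for which $j$ is the first index with $|f_j-f^*|>3t_j$. By \eqref{eq:interp}, $\mu(\Omega_j)\le p_j$. Before that index, induction shows that $g_i=f_i$, because $|f_i-g_{i-1}|\le3t_i+3t_{i-1}=9t_i$. Therefore $v=g_{L-1}-f^*$ satisfies $|v|\le6t_j+18t_j$ on $\Omega_j$, and $|v|\le3t_{L-1}$ outside $\bigcup_j\Omega_j$. Since $|f^*-\eta|\le3$ and $\|f^*-\eta\|\le\Delta\le\sigma$,
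\begin{align*}
R(g_{L-1})-R(f^*)&=\|v\|^2+2\E\, v(f^*-\eta)\\
&\lesssim t_{L-1}^2+\Delta t_{L-1}+\sum_j\Big(t_j^2p_j+t_j\min\{p_j,\sigma\sqrt{p_j}\}\Big).
\end{align*}
Each of the first two terms is at most $\eps$, and $t_j^2p_j\le\eps/L^2$ by \eqref{eq:facts}. Finally, either $p_j=\eps/L^2$ or $t_j\sigma\sqrt{p_j}=\eps/L$. So the right-hand side is at most $4\eps$.
\end{proof}

\section{Proofs of the upper bounds}
Every stage below uses fresh bags, and is analysed conditionally on the earlier stages.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:finite}]
Merge groups of $\lceil1/(k\sigma^2)\rceil$ bags to obtain bags of size $m\ge1/\sigma^2$, and form $\lceil C\log(M/\delta)\rceil$ pairs of merged bags. Let $g$ be any $f\in F$ for which $Z(Y-f)\le200\sigma$ on more than half of the pairs. By Lemma \ref{lem:sb}, Hoeffding's inequality and the union bound, with probability at least $1-\delta/2$ such a function exists and satisfies $\|g-f^*\|\le K\sigma$.

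Apply Theorem \ref{thm:step} with $G=F$, $L=1$, $s=(K+1)\sigma$, $r^2=\eps$ and confidence parameter $\delta/2$. Since $\sigma^2\ge\eps$, each of the two stages uses at most $C\eps^{-1}(\sigma^2+1/k)\log(M/\delta)$ bags.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part $(1)$]
Let $G$ be the class from Lemma \ref{lem:reduction}. With probability at least $1-\delta$ we have $R(f^\circ)\le R(f^*)+C_1\eps\le\sigma_1^2$, where $\sigma_1^2=(1+C_1)\sigma^2$. Let $I$ be the smallest nonnegative integer with $2^I\sigma_1^2\ge1$, and note that $I\lesssim\Lambda$.

Start from $g=0$ and $s^2=2^{I+2}\sigma_1^2$, so that $R(g)\le4\le s^2$. As long as $s^2\ge4\sigma_1^2$, Theorem \ref{thm:step} with $r=s/2$ turns a function of risk at most $s^2$ into one of risk at most $\sigma_1^2+s^2/4\le s^2/2$. By \eqref{eq:facts}, in such a step
$$
1+\beta_j\le5+\frac{16t_j^2}{ks^2}\lesssim b_k(t_j).
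$$
After $I$ steps we have $R(g)\le4\sigma_1^2$. Apply the theorem once more, with $s=2\sigma_1$ and $r^2=\eps$; again $1+\beta_j\lesssim b_k(t_j)$.

Run each step with confidence parameter $\delta/(I+1)$. Then $H_j\lesssim\Lambda^3D_j$, and the number of bags used by all the steps is at most
$$
C(I+1)L^2\Lambda^3\max_jD_jb_k(t_j)\lesssim\Lambda^6\Phi_k .
$$
With probability at least $1-2\delta$ the final function has risk at most $R(f^*)+(C_1+1)\eps$. It remains to divide $\eps$ and $\delta$ by absolute constants, which changes only $c_0$ and the implied constant.
\end{proof}

\section{Proofs of the lower bounds}
The standard inequalities of Assouad, Le Cam and Fano can be found in \cite{Tsy}. We write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{Definition}
The class $F$ contains a \emph{$(q,\gamma)$-cube} if there are distinct points $x_0,\dots,x_{2q}$, numbers $y_0,\dots,y_{2q}$ and $\gamma_1,\dots,\gamma_{2q}\in[\gamma,2\gamma]$ with the following property. For every $\theta\in\{-1,1\}^q$, the function on these points defined by
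$$
\eta_\theta(x_0)=y_0,\qquad \eta_\theta(x_{2i-1})=y_{2i-1}+\theta_i\gamma_{2i-1},\qquad \eta_\theta(x_{2i})=y_{2i}-\theta_i\gamma_{2i}
$$
takes values in $[-1,1]$, and some $f\in F$ is within $\sqrt\eps/2$ of it at all the points.
\end{Definition}

The opposite signs will allow us to keep $\E\eta_\theta$ independent of $\theta$. This matters because a large bag reveals the mean very accurately.

\begin{Lemma}\label{lem:cube}
If $F$ contains a $(q,\gamma)$-cube with $q\ge1$ and $\gamma\ge6\sqrt\eps$, and $\sigma^2\ge C\eps$, then
$$
n_k(F)\gtrsim\big(q+\log(1/\delta)\big)\,b_k(\gamma).
$$
\end{Lemma}

\begin{proof}
Let $\mu$ give the points $x_1,\dots,x_{2q}$ a total mass of $w=36\eps/\gamma^2$, with $\mu(x_i)$ proportional to $1/\gamma_i$, and put the remaining mass on $x_0$. Then $w/(4q)\le\mu(x_i)\le w/q$ for $i\ge1$. If $\theta$ and $\theta'$ differ in one coordinate, $v=\eta_\theta-\eta_{\theta'}$ satisfies
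\begin{equation}\label{eq:v}
\E v=0\qquad\text{and}\qquad 72\eps/q\le\|v\|^2\lesssim\eps/q .
\end{equation}
Let $E$ be either $\{x_0,\dots,x_{2q}\}$ or $\{x_1,\dots,x_{2q}\}$, and put $\zeta^2=\min\{1,\sigma^2/(2\mu(E))\}$. Set
$$
Y=\eta_\theta(X)+\zeta1_E(X)\,U,
$$
where $U$ is independent of $X$ and has density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $|Y|\le2$, $\inf_F\|f-\eta_\theta\|^2\le\eps/4$ and $\inf_FR\le\eps/4+\sigma^2/2\le\sigma^2$. So these distributions are allowed in Definition \ref{def:n}.

We first bound the distance between the laws $P_\theta$ and $P_{\theta'}$ of one bag. The derivative of the square root of the density of $U$ has squared $L_2$ norm $\pi^2/4<3$, and hence $h^2(U,U+x)\le3x^2$. Condition on the points of the bag, and suppose that $m\ge1$ of them lie in $E$. The two laws of the sum differ by the shift $x=\sum_iv(X_i)$, which can be produced by shifting each of the $m$ noise variables by $x/(m\zeta)$. By subadditivity and data processing, their squared Hellinger distance is at most $3x^2/(m\zeta^2)$. If $m=0$ the two laws coincide. Since $v$ is centred and supported in $E$, $\E(x^2|m)=m\|v\|^2/\mu(E)$. Therefore
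$$
h^2(P_\theta,P_{\theta'})\le\frac{3\|v\|^2\min\{1,k\mu(E)\}}{\mu(E)\zeta^2}.
$$
For the two choices of $E$ this is at most
$$
\frac{C\eps}{q\sigma^2}\qquad\text{and}\qquad\frac{Ck\eps^2}{q\min\{\sigma^2\gamma^2,\eps\}},
$$
respectively. With the better choice, $h^2(P_\theta,P_{\theta'})\le\rho:=C'/(q\,b_k(\gamma))$, and $\rho\le1$ because $\sigma^2\ge C\eps$.

Suppose that a procedure succeeds using $n$ bags, so that $\|\hat f-\eta_\theta\|^2\le2\eps$ with probability at least $1-\delta$. Let $\hat\theta_i$ be the sign that fits $\hat f$ better in $L_2(\mu)$ on $\{x_{2i-1},x_{2i}\}$. By \eqref{eq:v}, each wrong sign contributes at least $18\eps/q$ to $\|\hat f-\eta_\theta\|^2$. Thus, with probability at least $1-\delta$ there are at most $q/9$ wrong signs, and their expected number is at most $q/4$. By Assouad's lemma the expected number is at least $\frac q2(1-\sqrt{n\rho})$ for some $\theta$. Hence $n\ge1/(4\rho)\gtrsim q\,b_k(\gamma)$.

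Finally, $F$ also contains a $(1,\gamma)$-cube, and for that cube $\hat\theta=\theta$ with probability at least $1-\delta$. Le Cam's inequality gives $2\delta\ge\frac12(1-\rho/2)^{2n}\ge\frac12e^{-2n\rho}$, and so $n\gtrsim b_k(\gamma)\log(1/\delta)$.
\end{proof}

The lower bound in Theorem \ref{thm:finite} follows at once: take $F=\{\eta_\theta\}$ with $q=\lfloor\log_2M\rfloor$, $y_i=0$ and $\gamma_i=1$, and note that $b_k(1)=(\sigma^2+1/k)/\eps$.

\begin{proof}[Proof of Theorem \ref{thm:main}, part $(2)$]
Let $d=d(\gamma)$ points be $\gamma$-shattered, with levels $y=(y_i)$. If $F$ is convex, a separation argument shows that its restriction to these points contains $y+[-\gamma,\gamma]^d$. So $F$ contains a $(\lfloor(d-1)/2\rfloor,\gamma)$-cube, and Lemma \ref{lem:cube} applies.

For a general class we adapt a counting argument from \cite{ABCH}. Round the values of the $2^d$ shattering functions to a grid of $J\lesssim1/\sqrt\eps$ points in $[-1,1]$, with error at most $\sqrt\eps/2$. This produces $2^d$ vectors, one for each sign pattern around $y$. A \emph{box} consists of a set $I\subset\{1,\dots,d\}$ and grid values $y_i^-\le y_i-\gamma/2$ and $y_i^+\ge y_i+\gamma/2$ for $i\in I$. A nonempty family ${\cal A}$ of these vectors \emph{realizes} the box if its projection onto $I$ contains $\prod_{i\in I}\{y_i^-,y_i^+\}$. Let $B({\cal A})\ge1$ be the number of realized boxes, including the empty one.

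If $|{\cal A}|\ge2^{d/2}$, subadditivity of entropy yields a coordinate $i$ in which each sign is taken by at least a tenth of ${\cal A}$. Hence there are subfamilies ${\cal A}^+$ and ${\cal A}^-$, each of size at least $|{\cal A}|/(10J)$, on which the $i$-th coordinate is constant, and lies above and below $y_i$ respectively. A box realized by either subfamily does not involve $i$. A box realized by both extends to a new box, which involves $i$ and is realized by ${\cal A}$. Therefore $B({\cal A})\ge B({\cal A}^+)+B({\cal A}^-)$.

Iterating, the full family realizes at least $2^{\lfloor d/(2\log_2(10J))\rfloor}$ boxes. If $D$ is the largest value of $|I|$ among them, their number is at most $(edJ^2/D)^D$. It follows that $D\gtrsim d/\log^2(1/\eps)$. The half-widths $(y_i^+-y_i^-)/2$ of a largest box lie in $[\gamma/2,1]$. So for some $\gamma'\ge\gamma/2$, at least $cd/\log^3(1/\eps)$ of them lie in $[\gamma',2\gamma']$. Use one of these coordinates as $x_0$ and pair up the others. This gives a $(q,\gamma')$-cube with $q\gtrsim d/\log^3(1/\eps)$, and $q\ge1$ if $c_1$ is large. Since $b_k(\gamma')\ge b_k(\gamma)/4$, the claim follows from Lemma \ref{lem:cube}.
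\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fine}]
Let $\mu$ be uniform on $\{-1,1\}^D$, and let $F$ consist of the functions $\gamma\chi$, where $\chi$ ranges over the $2^D-1$ nonconstant characters. Put $\lambda=4\eps/\gamma\le\Delta/2$ and $\zeta^2=\min\{1,\sigma^2/2\}$. Let $Y=\lambda\chi(X)+\zeta U$, where $U$ is an independent standard gaussian. These distributions are allowed in Definition \ref{def:n}. Since $\E\chi=0$, the Kullback--Leibler divergence of the law of a bag from its law for $\lambda=0$ equals $\lambda^2/(2\zeta^2)$, for every $k$.

If a function $f$ has excess risk at most $\eps$ under $\chi$, then
$$
\|f\|^2-2\lambda\E f\chi\le\gamma^2-2\lambda\gamma+\eps\le-6\eps .
$$
Hence $f\ne0$ and $\lambda^2(\E f\chi)^2\ge6\eps\|f\|^2$. By Bessel's inequality, a given $f$ can satisfy this for at most $\lambda^2/(6\eps)\le1/\eps$ characters. Fano's inequality therefore implies that a successful procedure has
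$$
(1-\delta)\log\big((2^D-1)\eps\big)\le\frac{n\lambda^2}{2\zeta^2}+\log2 .
$$
Thus $n\gtrsim D\sigma^2\gamma^2/\eps^2\ge D\,b_k(\gamma)/2$.
\end{proof}

\begin{Remark}
When the model is misspecified and the supremum in $\Phi_k$ is attained far below $\sqrt\eps$, Theorem \ref{thm:fine} shows that our estimate is sharp for some classes. We do not claim that it is sharp for each class in that regime. The lower bounds also leave out noise levels $\sigma^2\ll\eps$. Finally, the procedure receives $\sigma$ and $\Delta$ as input, and for a general class it is not computationally efficient.
\end{Remark}

\end{document}
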